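\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal curing with any number of levels over an arbitrary community network in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We look for the cheapest curing rates that drive a mean-field susceptible--infected--susceptible epidemic to extinction, when all members of a community must be given the same rate. Ottaviano, De Pellegrini, Bonaccorsi and Van Mieghem solved this problem for two curing levels, on an undirected network with an equitable partition into $n$ cells, in time $O(n^{3.373}\log(n/\eps))$. We allow any number of levels and any partition. For an undirected network with $m$ links we compute a policy that ensures extinction, and costs at most $1+\eps$ times the optimum, in time $m/\sqrt\eps$ up to logarithmic factors. The bound does not depend on the number of levels, on the infection rates or on the cost coefficients. For directed networks with polynomially bounded data we obtain time $m^{1+o(1)}/\eps$. Lastly, we give a reduction from general systems of linear inequalities. It shows that lowering the exponent $1/2$ would improve on the rate of first-order methods for such systems, and that a logarithmic dependence on $\eps$ would solve them to high accuracy in almost linear time.

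\medskip\noindent
\emph{Keywords:} heterogeneous SIS model, community network, convex optimization, accelerated methods, M-matrices.

\noindent
\emph{Mathematics Subject Classification:} 92D30, 90C22, 90C25, 68Q25.
\end{abstract}

\section{Introduction}\label{intro}

Resources against an infection are usually assigned to groups, such as hospitals, districts or age classes. The infection, on the other hand, travels along contacts between individuals, and two members of the same group may occupy very different positions in the contact network. A planner has therefore to choose one curing rate for each group, subject to an extinction condition that involves the whole network. For the mean-field susceptible--infected--susceptible (SIS) model this condition is spectral \cite{LY,VOK}, and the search for the cheapest policy is a convex problem. We study how fast it can be solved.

Preciado et al.\ \cite{PZ1,PZ2} treated allocation problems of this kind by semidefinite and geometric programming. Ottaviano et al.\ \cite{ODBV} considered linear costs and communities that form an equitable partition. They replaced the network by its $n\times n$ quotient matrix and, when this matrix is symmetric and there are two curing levels, gave an algorithm of complexity $O(n^{3.373}\log(n/\eps))$. For more levels they use a general semidefinite solver, and for general directed networks they give a suboptimal policy.

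Two extreme cases have become well understood since then. If each node has a rate of its own, the problem is one of matrix balancing, as shown by Mai, Battou and coauthors \cite{MBM,MB,MLB}; Ma et al.\ \cite{MLO} found a similar reduction for lockdown policies. Balancing can in turn be done in almost linear time \cite{CMTV,CKL}. If the number $k$ of levels is small, one can combine a cutting plane method \cite{LSW} with the Perron--Frobenius algorithms of Ahmadinejad et al.\ \cite{AJSS}, at the price of about $k$ eigenvector computations. Between these extremes lies the case of many communities, each containing nodes that are not equivalent. There balancing does not apply, and the running time bounds of cutting plane methods and of interior point solvers (see \cite{SZ} for recent ones) are at least quadratic in $k$.

\subsection{Outline and main results}

Let the network have $N$ nodes and $m$ arcs, and let it be divided into $k$ communities in an arbitrary way. We write $\tO$ to hide powers of $\log(N/\eps)$. Our main result (Theorems \ref{thm:correct} and \ref{thm:main}) is that, on undirected networks, a policy that ensures extinction and costs at most $1+\eps$ times the optimum can be found in expected time
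\[
\tO\big(m/\sqrt\eps\,\big),\qquad\text{for every }k.
\]
For directed networks with polynomially bounded data we reach the same guarantee in time $m^{1+o(1)}/\eps$, again for every $k$ (Theorem \ref{thm:directed}). Some polynomial dependence on $1/\eps$ is to be expected: Theorem \ref{thm:hard} shows that accuracy $\eps$ in the undirected curing problem yields accuracy $O(\sqrt\eps)$ in an arbitrary system of linear inequalities. Table \ref{tab:summary} compares the bounds. Its third line is a routine use of cutting planes. We prove it in Proposition \ref{prop:few} because it improves the two-level bound of \cite{ODBV} to $\tO(n^2)$ while keeping a polylogarithmic dependence on $\eps$.

\begin{table}[ht]
\caption{Complexity of the curing problem.}\label{tab:summary}
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Network & Levels & Time & Reference\\\hline
undirected, equitable partition & $2$ & $O(n^{3.373}\log(n/\eps))$ & \cite{ODBV}\\
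directed & one per node & $m^{1+o(1)}$ & \cite{MB,MLB} with \cite{CKL}\\
undirected, any partition & $k$ & $\tO(km+k^3)$ & \cite{LSW}, Prop.~\ref{prop:few}\\\hline
undirected, any partition & any number & $\tO(m/\sqrt\eps)$ & Thm.~\ref{thm:main}\\
directed, any partition & any number & $m^{1+o(1)}/\eps$ & Thm.~\ref{thm:directed}\\\hline
\end{tabular}
\end{table}

The main algorithm is an accelerated proximal method, applied to a dual problem whose variable is a distribution of mass on the nodes. The dual objective has the smoothness needed for acceleration only as long as no community carries much more than its share of the mass. Imposing this as a constraint would bring back the $k$ coupling constraints that make the problem difficult. We charge prices to the overloaded communities instead. On an undirected network, raising the price of one community lowers the mass of all of them. This allows us to remove the overloads in a polylogarithmic number of rounds, and to pay for the prices by averaging over the rounds (Lemma \ref{lem:step}).

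Section \ref{sec:model} sets up the model. Section \ref{sec:arb} reduces curing per community to curing per node and deals with directed networks. Section \ref{sec:acc} contains the accelerated algorithm, and Section \ref{sec:hard} the reduction from linear inequalities. Two technical proofs are postponed to Section \ref{app}.

\section{The epidemic model and the curing problem}\label{sec:model}

Let $a_{ij}\ge0$ be the rate at which node $j$ infects node $i$, and let $d_i$ be the curing rate of node $i$. In the mean-field model the infection probabilities $P_i$ satisfy
\[
\frac{dP_i}{dt}=(1-P_i)\sum_{j=1}^N a_{ij}P_j-d_iP_i,\qquad i=1,\dots,N.
\]
We assume that $N\ge2$ and that $A=(a_{ij})$ is irreducible, with $m$ nonzero entries. Diagonal entries are allowed, so that $A$ may also be a quotient matrix. The network is undirected if $A$ is symmetric. Let $r(\cdot)$ denote the largest real part of an eigenvalue. By \cite[Thm.~3.1]{LY}, the infection dies out from every initial state if and only if $r(A-\diag(d))\le0$. In this case we call $d$ \emph{feasible}.

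Let $V_1,\dots,V_k$ be any partition of the nodes. A \emph{policy} is a vector $\delta\in\R^k$. Throughout, a vector indexed by communities is identified with the vector in $\R^N$ that repeats its $g$-th entry on $V_g$. We write $w(V_g)=\sum_{i\in V_g}w_i$ and use $\ip\cdot\cdot$ for the scalar product of $\R^N$, so that $\ip\delta w=\sum_g\delta_gw(V_g)$. Inequalities, roots and logarithms of vectors are meant entrywise. The coefficient $c_g>0$ is the cost of one unit of curing rate for the whole of $V_g$.

\begin{problem}[Multi-level curing]\label{prob}
Find $\delta\in\R^k$ which solves
\begin{align*}
&\text{minimize}\qquad U(\delta)=\textstyle\sum_{g=1}^kc_g\delta_g\\
&\text{subject to:}\quad\ \, r(A-\diag(\delta))\le0 .
\end{align*}
\end{problem}

The feasible vectors form a closed set and are positive, by Proposition \ref{prop:basic} below. Hence there is an optimal policy $\delta^*$, of cost $U^*>0$. An \emph{$\eps$-approximation} is a feasible policy of cost at most $(1+\eps)U^*$. Running times count operations on real numbers, including square roots and logarithms.

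\begin{remark}
The two-level problem of \cite{ODBV} is the case where $k=2$ and $A$ is the symmetric quotient matrix, so that $N=n$ and $m\le n^2$. The error there is additive, which amounts to dividing our $\eps$ by an upper bound on $U^*$. Conjugating $A$ by a positive diagonal matrix does not change the feasible vectors, so our results for symmetric matrices also cover the diagonally symmetrizable ones.
\end{remark}

For symmetric $A$ we put
\[
\Phi(w)=\sum_{i,j}a_{ij}\sqrt{w_iw_j}\quad(w\ge0),\qquad
d_i(w)=\frac{(A\sqrt w)_i}{\sqrt{w_i}}\quad(w>0).
\]
The next facts are classical; the second goes back to Kingman \cite{King}.

\begin{proposition}\label{prop:basic}
\mbox{}\\
i. A vector $d$ is feasible if and only if $Au\le\diag(d)u$ for some $u>0$. In particular, a feasible vector is positive and stays feasible when its entries are increased.\\
ii. Weighted geometric and arithmetic means of feasible vectors are feasible.\\
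iii. Let $A$ be symmetric. Then $\Phi$ is concave, and $\Phi(w)\le\ip dw$ for all feasible $d$ and all $w\ge0$. For $w>0$, the vector $d(w)$ is feasible, $\nabla\Phi(w)=d(w)$, and $\ip{d(w)}w=\Phi(w)$.
\end{proposition}
\begin{proof}
i. This is the Collatz--Wielandt formula, applied to $A-\diag(d)$ plus a large multiple of the identity.

ii. Let $Au^t\le\diag(d^t)u^t$, and let $\alpha_t\ge0$ have sum one. Put $u_i=\prod_t(u_i^t)^{\alpha_t}$. H\"older's inequality gives $(Au)_i\le\prod_t(Au^t)_i^{\alpha_t}\le u_i\prod_t(d_i^t)^{\alpha_t}$. Thus the geometric mean is feasible, and the arithmetic mean dominates it.

iii. Each term of $\Phi$ is concave. If $d$ is feasible, then $\diag(d)-A$ is positive semidefinite, and we evaluate its quadratic form at $\sqrt w$. The feasibility of $d(w)$ follows from i with $u=\sqrt w$. The two identities are direct computations.
\end{proof}

We shall also use the relative entropy
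\[
K(w,z)=\sum_i\Big(w_i\log\frac{w_i}{z_i}-w_i+z_i\Big),\qquad w\ge0,\ z>0.
\]
It is convex in $w$, and $K(w,z)\ge\sum_i(\sqrt{w_i}-\sqrt{z_i})^2$ because $\log s\le s-1$. By Taylor's formula, $\alpha\log(\alpha/\beta)-\alpha+\beta\ge(\alpha-\beta)^2/(2\max\{\alpha,\beta\})$. Together with the log-sum inequality on each community, this gives
\begin{equation}\label{eq:pinsker}
\sum_g\frac{(w(V_g)-z(V_g))^2}{c_g}\le2L\,K(w,z)\qquad\text{if } w(V_g),\,z(V_g)\le Lc_g\text{ for all }g.
\end{equation}

\section{Multi-level curing for arbitrary weighted networks}\label{sec:arb}

Given $w>0$, we call \emph{node problem} the minimization of $\ip wd$ over all feasible $d\in\R^N$. It is not enough to solve one node problem and give each community the largest rate of its members. For example, take a star with $h$ leaves and unit weights, regarded as a single community. With uniform $w$ this rule gives the rate $h$, while $\sqrt h$ suffices. However, a short sequence of node problems is enough.

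The procedure \texttt{Reweight} in Table \ref{alg1} moves the cost of each community towards those members that ask for a high rate. The multiplicative update is of the type used by Arimoto, Blahut and Cover \cite{Ari,Bla,Cov}.

\begin{table}[ht]
\caption{\texttt{Reweight}: reduces Problem \ref{prob} to node problems.}\label{alg1}
\centering
\begin{tabular}{|p{0.9\textwidth}|}
\hline
Receives: $A$, the partition, $c$, and $\eps\in(0,1/2]$\\
Initialize: $T\leftarrow\lceil\eps^{-1}\log N\rceil$, and $\nu_i^1\leftarrow1/|V_g|$ for $i\in V_g$\\
1: \texttt{FOR} $t=1,\dots,T$\\
2: \quad $w_i^t\leftarrow c_g\big((1-\eps)\nu_i^t+\eps/|V_g|\big)$ for $i\in V_g$\\
3: \quad $d^t\leftarrow$ an $\eps$-approximation for the node problem with costs $w^t$\\
4: \quad $s_g^t\leftarrow\sum_{i\in V_g}\nu_i^td_i^t$, and $\nu_i^{t+1}\leftarrow\nu_i^td_i^t/s_g^t$ for $i\in V_g$\\
Returns: $\delta_g=e^\eps\,T^{-1}\sum_ts_g^t$\\
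\hline
\end{tabular}
\end{table}

\begin{theorem}[Reduction to node problems]\label{thm:reweight}
\texttt{Reweight} returns a feasible policy of cost at most $e^\eps\frac{1+\eps}{1-\eps}U^*$.
\end{theorem}
\begin{proof}
We have $\nu^t(V_g)=1$ and $w^t(V_g)=c_g$ for all $t$ and $g$. For $i\in V_g$ the updates telescope:
\[
\prod_{t=1}^Td_i^t=\frac{\nu_i^{T+1}}{\nu_i^1}\prod_{t=1}^Ts_g^t\le N\prod_{t=1}^Ts_g^t\le\delta_g^{\,T}.
\]
So $\delta$ dominates the geometric mean of $d^1,\dots,d^T$, and it is feasible by Proposition \ref{prop:basic}. Moreover $\ip{w^t}{\delta^*}=U^*$, whence
\[
(1-\eps)\sum_gc_gs_g^t\le\ip{w^t}{d^t}\le(1+\eps)U^*.
\]
Averaging over $t$ gives the bound on the cost.
\end{proof}

\subsection{Undirected networks}

If $A$ is symmetric, then $d(w)$ solves the node problem exactly, by Proposition \ref{prop:basic}\,iii. Each round of \texttt{Reweight} is then one product of $A$ with a vector.

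\begin{corollary}\label{cor:simple}
For symmetric $A$, an $\eps$-approximation can be computed deterministically in time $O(\eps^{-1}m\log N)$. In particular, a feasible policy of cost at most $2U^*$ is found in time $O(m\log N)$.
\end{corollary}

\subsection{Directed weighted networks}

We rely on the following result of Chen et al.\ \cite[Thm.~10.13 and Sec.~10.2]{CKL}. Consider a digraph with $m$ arcs, numbers $\gamma_e$ with $|\gamma_e|=O(\log m)$, and a constant $C$. In time $m^{1+o(1)}$ one can compute, with high probability, a circulation $f\ge0$ that minimizes $\sum_e(\gamma_ef_e+f_e\log f_e)$ up to an additive error $\exp(-\log^Cm)$.

\begin{theorem}[Directed networks]\label{thm:directed}
Suppose that $\eps\in(0,1)$, the cost coefficients and the nonzero entries of $A$ lie between $m^{-C}$ and $m^C$, for a constant $C$. For every partition, an $\eps$-approximation can be computed with high probability in time $m^{1+o(1)}/\eps$.
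\end{theorem}
\begin{proof}
By Theorem \ref{thm:reweight} it suffices to carry out line 3 of Table \ref{alg1} in time $m^{1+o(1)}$. This is the known reduction to balancing \cite{MB,MLB}, which we spell out in order to obtain exact feasibility. The costs $w=w^t$ satisfy $\eps c_g/N\le w_i\le c_g$. We may assume that $A$ has zero diagonal, since the diagonal can be added to $d$ afterwards.

By Proposition \ref{prop:basic}\,i, the value of the node problem is $\Omega=\min_{u>0}\sum_{i,j}w_ia_{ij}u_j/u_i$, and the minimum is attained. At a minimizer put $f^*_{ij}=w_ia_{ij}u_j/u_i$. Differentiation in $\log u_i$ shows that $f^*$ is a circulation, and $d_i^*=\sum_jf_{ij}^*/w_i$ is an optimal vector. Consider the function
\[
h(f)=\sum_{a_{ij}>0}f_{ij}\big(\log f_{ij}-\log(w_ia_{ij})-1\big).
\]
Every circulation $f\ge0$ satisfies $\sum f_{ij}\log(u_j/u_i)=0$, and so $h(f)-h(f^*)=K(f,f^*)$.

Let $\alpha$ be the least nonzero value of $w_ia_{ij}$. Some arc has $u_j\ge u_i$, so $\alpha\le\Omega$. We compute $f$ with error at most $\xi=\eps^2\alpha/(36m)$. Then $|\sqrt{f_{ij}}-\sqrt{f_{ij}^*}|\le\sqrt\xi$ on every arc. Hence the vector
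\[
d_i=\frac1{w_i}\sum_{j:\,a_{ij}>0}\big(\sqrt{f_{ij}}+\sqrt\xi\big)^2
\]
dominates $d^*$ and is feasible. By the triangle inequality, $\ip wd\le(\sqrt\Omega+2\sqrt{m\xi})^2\le(1+\eps)\Omega$. Keeping the best of $O(\log m)$ runs in each round makes all rounds succeed with high probability.
\end{proof}

\section{Accelerated optimization for undirected community networks}\label{sec:acc}

In this section $A$ is symmetric. Problem \ref{prob} is then a semidefinite program, and we approach it through the function $\Phi$ and the product of simplices
\[
W=\{v\ge0:\ v(V_g)=c_g\text{ for all }g\}.
\]

\emph{Existing results.} The nearest fast algorithms that we know concern neighbouring problems. Lee and Padmanabhan \cite{LP} solve semidefinite programs with diagonal constraints, with no restriction on signs, in time $\tO(m/\eps^{3.5})$. The $p\to q$ norm of a nonnegative matrix, for $p\ge q$, is the maximum of a function like $\Phi$ over two simplices. It can be approximated in time $\tO(m/\eps)$ \cite{OV}, or in time $\tO(m^{3/2})$ by means of Laplacian solvers \cite{PS}. Our outer iteration is Nesterov's method \cite{Nes}, in the form given by Auslander and Teboulle \cite{AT} and Tseng \cite{Tse}. It cannot be applied directly, because our objective is only smooth relative to the entropy, and relative smoothness does not in general permit acceleration \cite{DTAB}. The new ingredient is the step described in Section \ref{sec:step}.

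\subsection{Properties of the undirected problem}\label{sec:prop}

A known feasible policy $\hat\delta$ can be used to rescale the instance. For $\eps\in(0,1]$ put
\[
\delta_g'=\hat\delta_g+\frac{\eps\,U(\hat\delta)}{kc_g},\qquad\text{so that}\quad U(\delta')=(1+\eps)U(\hat\delta).
\]
Replace $a_{ij}$ by $a_{ij}/\sqrt{\delta_i'\delta_j'}$, and $c_g$ by $c_g\delta_g'/U(\delta')$. By congruence, a policy $\delta$ is feasible for the new instance if and only if $(\delta_g\delta_g')_g$ is feasible for the old one. The two costs differ by the factor $U(\delta')$. We call this operation \emph{normalization at $\hat\delta$}. The new instance satisfies
\begin{equation}\label{eq:normal}
\mathbf 1\text{ is feasible},\qquad\sum_gc_g=1,\qquad c_g\ge\frac{\eps}{2k}.
\end{equation}
In particular $a_{ij}\le1$ and $U^*\le1$. For a normalized instance we define
\[
q(w)=\frac12\sum_g\frac{w(V_g)^2}{c_g},\qquad F(w)=q(w)-\Phi(w).
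\]

\begin{lemma}[Dual bound]\label{lem:dual}
If \eqref{eq:normal} holds, then $F(w)\ge-U^*/2$ for all $w\ge0$.
\end{lemma}
\begin{proof}
The policy $\sqrt{\delta^*}$ is feasible, being the geometric mean of $\mathbf 1$ and $\delta^*$. Therefore
\[
\Phi(w)\le\sum_g\sqrt{\delta_g^*}\,w(V_g)\le\frac12\sum_gc_g\delta_g^*+q(w).\qedhere
\]
\end{proof}

The network enters our algorithm through the following nonlinear system, in which $b\in\R^N$, $\mu\ge0$ and $\eta>0$ are parameters:
\begin{equation}\label{eq:system}
(Au)_i=\varphi_i(u_i),\quad i=1,\dots,N,\qquad\varphi_i(s)=b_is+2\mu s\log s+\eta(s^3-1).
\end{equation}

\begin{lemma}[Monotonicity]\label{lem:system}
Let $A$ be symmetric with entries in $[0,1]$, and let $M\ge\max\{N,\|b\|_\infty,\mu,1/\eta\}$.\\
i. System \eqref{eq:system} has a unique positive solution $u$, and $1/(2M^2)\le u_i\le2M$.\\
ii. Every entry of $u$ is a nonincreasing function of every entry of $b$.\\
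iii. For $\zeta\in(0,1]$, a vector $\tilde w$ with $u_i^2\le\tilde w_i\le(1+\zeta)u_i^2$ for all $i$ can be computed in expected time $m\log^{O(1)}(M/\zeta)$.
\end{lemma}

The proof is in Section \ref{app:system}.

\subsection{A proximal step with bounded community masses}\label{sec:step}

Assume \eqref{eq:normal}. Let $C_0\ge12$ be a sufficiently large absolute constant, and set
\begin{equation}\label{eq:param}
\begin{gathered}
H=\frac{C_0N}{\eps},\qquad\eta=\frac1H,\qquad\ell=\lceil\log_2(6H^4)\rceil+2,\qquad L=16\ell^2,\\
T=\Big\lceil\sqrt{32L\log N/\eps}\,\Big\rceil,\qquad\zeta=\frac{\eps}{20TL^2}.
\end{gathered}
\end{equation}
Note that $c_g\ge1/H$. To keep all the entries in a polynomial range we add a small multiple of the convex function
\[
R(w)=\sum_i\Big(\frac{w_i^2}2-2\sqrt{w_i}+\frac32\Big).
\]
It is nonnegative, and $R(v)\le3N/2$ for $v\in W$.

A triple $(z,y,\mu)\in\R^N\times\R^k\times\R$ is \emph{admissible} if $z>0$, $0<\mu\le H$ and $\|y-\mu\log z\|_\infty\le H$. Fix such a triple. For a vector of prices $p\in\R^k$, $p\ge0$, let
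\[
G(w)=\ip yw-\Phi(w)+\mu K(w,z),\qquad
\Psi(p)=\min_{w\ge0}\big\{G(w)+\ip pw+\eta R(w)\big\}.
\]
The function in braces is strictly convex. Its gradient vanishes at $w>0$ when
\begin{equation}\label{eq:stat}
y+p-d(w)+\mu(\log w-\log z)+\eta\nabla R(w)=0.
\end{equation}
For $u=\sqrt w$, this is system \eqref{eq:system} with $b=y+p-\mu\log z$. By Lemma \ref{lem:system}, the minimizer $w(p)$ is positive and is nonincreasing in $p$. The value $\Psi(p)$ is clearly nondecreasing in $p$.

\begin{table}[ht]
\caption{\texttt{CappedStep}: removes the overloads by raising prices.}\label{alg2}
\centering
\begin{tabular}{|p{0.9\textwidth}|}
\hline
Receives: an admissible triple $(z,y,\mu)$\\
Initialize: $p_g\leftarrow\eta$ for all $g$, and $\hat w\leftarrow0$\\
1: \texttt{FOR} each stage $s=\ell,\ell-1,\dots,1$, \texttt{REPEAT} $\ell$ times the following round\\
2: \quad compute $\tilde w$ with $w(p)\le\tilde w\le(1+\zeta)w(p)$\\
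3: \quad $\hat w\leftarrow\hat w+\omega_s\tilde w$, where $\omega_s=2^{-s}/\big(\ell(1-2^{-\ell})\big)$\\
4: \quad double $p_g$ for every $g$ such that $\tilde w(V_g)>4\ell\,2^sc_g$\\
5: for the final prices, compute $\hat z$ with $w(p)\le\hat z\le(1+\zeta)w(p)$\\
Returns: $(\hat w,\hat z)$\\
\hline
\end{tabular}
\end{table}

The procedure is given in Table \ref{alg2}. Let $p^j$ be the prices at the start of round $j$, let $s(j)$ be the stage of this round, and let $p^+$ be the final prices. The weights $\omega_{s(j)}$ of the $\ell^2$ rounds add up to one, and $2^{-s}/\ell\le\omega_s\le2^{1-s}/\ell$. The analysis is carried out on the exact vectors
\[
\bar w=\sum_j\omega_{s(j)}\,w(p^j),\qquad\bar z=w(p^+),
\]
which are related to the output by
\begin{equation}\label{eq:inexact}
\bar w\le\hat w\le(1+\zeta)\bar w,\qquad\bar z\le\hat z\le(1+\zeta)\bar z.
\end{equation}

\begin{lemma}[Capped step]\label{lem:step}
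On an admissible triple, \texttt{CappedStep} takes expected time $\tO(m)$. Moreover:\\
i. $\bar w(V_g)\le Lc_g$ and $\hat z(V_g)\le Lc_g$ for all $g$, and $\|\log\hat z\|_\infty=O(\log H)$ with an absolute constant;\\
ii. for every $v\in W$,
\begin{equation}\label{eq:three}
G(\bar w)\le\ip{y-d(\bar z)}v+\mu K(v,z)-\mu K(v,\bar z)+3N\eta.
\end{equation}
\end{lemma}
\begin{proof}
First, we bound the prices. Lemma \ref{lem:system} with $M=H$ gives $w_i(p)\le w_i(0)\le4H^2$ for all $p\ge0$. Suppose that $p_g$ is doubled in a round that starts with prices $p$, and let $u=\sqrt{w(p)}$. Then $w(p)(V_g)>c_g\ge1/H$, so $u_i\ge1/H$ for some $i\in V_g$. The $i$-th equation of \eqref{eq:stat} yields
\[
p_g=\frac{(Au)_i}{u_i}-(y_g-\mu\log z_i)-2\mu\log u_i-\eta u_i^2+\frac\eta{u_i}
\le2NH^2+H+2H\log H+1\le6H^3.
\]
Prices start at $1/H$. Hence each of them is doubled at most $\ell-1$ times in the whole run, and never exceeds $12H^3$. All the $\ell^2+1$ calls to Lemma \ref{lem:system}\,iii can thus be made with $M=13H^3$. This proves the running time and the bound on $\log\hat z$.

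i. We claim that $w(p^j)(V_g)\le8\ell\,2^{s(j)}c_g$ in every round. In stage $\ell$ this holds because $w(p)(V_g)\le4NH^2\le4H^4c_g\le2^\ell c_g$. Now fix $g$ and a stage $s$. The stage has $\ell$ rounds, so in one of them $p_g$ is not doubled, and in that round $w(p)(V_g)\le4\ell\,2^sc_g$. No price ever decreases. By monotonicity, this inequality persists until the end, whatever happens to the other communities. It gives the claim for stage $s-1$ and, for $s=1$, the bound $\bar z(V_g)\le8\ell c_g$. Consequently $\hat z(V_g)\le16\ell c_g\le Lc_g$, and
\[
\bar w(V_g)\le\sum_j\frac{2^{1-s(j)}}{\ell}\,8\ell\,2^{s(j)}c_g=16\ell^2c_g .
\]

ii. We bound $\Psi(p^+)$ from both sides. Take the scalar product of \eqref{eq:stat}, at $p=p^+$ and $w=\bar z$, with $v-\bar z$. We have $\ip{d(\bar z)}{\bar z}=\Phi(\bar z)$, $\ip{\nabla R(\bar z)}{v-\bar z}\le R(v)-R(\bar z)$, and
\[
\ip{\log\bar z-\log z}{v-\bar z}=K(v,z)-K(v,\bar z)-K(\bar z,z).
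\]
Since $v(V_g)=c_g$, we obtain
\begin{equation}\label{eq:upper}
\Psi(p^+)\le\ip{y-d(\bar z)}v+\sum_gc_gp_g^++\mu K(v,z)-\mu K(v,\bar z)+\tfrac32N\eta.
\end{equation}
On the other hand, $\Psi(p^+)\ge\Psi(p^j)\ge G(w(p^j))+\ip{p^j}{w(p^j)}$ for every round $j$. We average over the rounds and use the convexity of $G$:
\[
\Psi(p^+)\ge G(\bar w)+\sum_g\sum_j\omega_{s(j)}\,p_g^j\,w(p^j)(V_g).
\]
Suppose that $p_g$ is doubled at least once, and let $j$ be the last round in which this happens. Then $p_g^j=p_g^+/2$ and $w(p^j)(V_g)\ge2\ell\,2^{s(j)}c_g$, so this round alone contributes at least $c_gp_g^+$ to the inner sum. The remaining communities have $p_g^+=\eta$, and their terms $c_gp_g^+$ add up to at most $\eta$. Hence
\begin{equation}\label{eq:lower}
\Psi(p^+)\ge G(\bar w)+\sum_gc_gp_g^+-\eta.
\end{equation}
The prices cancel between \eqref{eq:upper} and \eqref{eq:lower}, and \eqref{eq:three} follows.
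\end{proof}

\begin{remark}
Inequality \eqref{eq:three} has the form of the three-point inequality of an ordinary proximal step, except that two different vectors $\bar w$ and $\bar z$ appear in it. This does no harm, because an accelerated method can average the first and use the second as its next centre.
\end{remark}

\subsection{Accelerated algorithm}

The procedure \texttt{HalveGap} in Table \ref{alg3} works on a normalized instance, where the policy $\mathbf 1$ has cost one. Up to an error $\eps$, it halves the distance of this cost from $U^*$.

\begin{table}[ht]
\caption{\texttt{HalveGap}: one phase of the accelerated algorithm, with parameters \eqref{eq:param}.}\label{alg3}
\centering
\begin{tabular}{|p{0.9\textwidth}|}
\hline
Receives: $\eps\in(0,1]$ and an instance satisfying \eqref{eq:normal}\\
Initialize: $x_i^0\leftarrow z_i^0\leftarrow c_g/|V_g|$ for $i\in V_g$\\
1: \texttt{FOR} $t=1,\dots,T$\\
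2: \quad $\theta_t\leftarrow2/(t+1)$, and $\mu_t\leftarrow4L/t$\\
3: \quad $y_g^t\leftarrow\big((1-\theta_t)x^{t-1}(V_g)+\theta_tz^{t-1}(V_g)\big)/c_g$ for all $g$\\
4: \quad $(\hat w^t,z^t)\leftarrow$ \texttt{CappedStep}$(z^{t-1},y^t,\mu_t)$\\
5: \quad $x^t\leftarrow(1-\theta_t)x^{t-1}+\theta_t\hat w^t$\\
6: $\bar d\leftarrow\frac2{T(T+1)}\sum_{t=1}^Tt\,d(z^t)$\\
Returns: $\delta_g=\max_{i\in V_g}\bar d_i$\\
\hline
\end{tabular}
\end{table}

\begin{theorem}[Correctness]\label{thm:correct}
All the calls made by \texttt{HalveGap} are admissible. Its output $\delta$ is feasible, and
\[
U(\delta)\le\frac{1+U^*}2+\eps.
\]
\end{theorem}
\begin{proof}
Suppose that the calls before time $t$ are admissible. By the initialization, Lemma \ref{lem:step}\,i and \eqref{eq:inexact}, we have $z^{t-1}(V_g)\le Lc_g$, $x^{t-1}(V_g)\le2Lc_g$ and $\|\log z^{t-1}\|_\infty=O(\log H)$. Thus $0\le y^t\le2L$, and both $\mu_t$ and $\|y^t-\mu_t\log z^{t-1}\|_\infty$ are $O(\log^3H)$. They are at most $H$ if $C_0$ is large enough, so the call at time $t$ is admissible as well.

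By Proposition \ref{prop:basic}, $\bar d$ is feasible, and hence so is $\delta$. Since $U(\delta)=\max_{v\in W}\ip{\bar d}v$, it remains to bound $\ip{\bar d}v$ for a fixed $v\in W$.

Let $\bar w^t$ and $\bar z^t$ be the exact vectors of the $t$-th call. Put $\bar x^0=x^0$ and $\bar x^t=(1-\theta_t)\bar x^{t-1}+\theta_t\bar w^t$. Then $|x^t(V_g)-\bar x^t(V_g)|\le\zeta Lc_g$. Consider the affine function $q_t(w)=\ip{y^t}w-\frac12\sum_gc_g(y_g^t)^2$, which satisfies
\begin{equation}\label{eq:tangent}
q(w)-q_t(w)=\frac12\sum_g\frac{(w(V_g)-c_gy_g^t)^2}{c_g}\ge0.
\end{equation}
By line 3, $\bar x^t(V_g)-c_gy_g^t=\theta_t\big(\bar w^t(V_g)-z^{t-1}(V_g)\big)+e_g$ with $|e_g|\le\zeta Lc_g$. The mass bounds of Lemma \ref{lem:step}\,i allow us to apply \eqref{eq:pinsker}, and we get
\[
q(\bar x^t)-q_t(\bar x^t)\le2L\theta_t^2K(\bar w^t,z^{t-1})+\zeta^2L^2.
\]
Let $\sigma_t=t(t+1)/2$. Then $\sigma_t\theta_t=t$, $\sigma_t(1-\theta_t)=\sigma_{t-1}$ and $2L\theta_t^2\sigma_t\le4L=t\mu_t$. The function $q_t-\Phi$ is convex and lies below $F$. Therefore
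\[
\sigma_tF(\bar x^t)\le\sigma_{t-1}F(\bar x^{t-1})
+t\big[q_t(\bar w^t)-\Phi(\bar w^t)+\mu_tK(\bar w^t,z^{t-1})\big]+\sigma_t\zeta^2L^2.
\]
By \eqref{eq:three}, the bracket is at most
\[
q_t(v)-\ip{d(\bar z^t)}v+\mu_tK(v,z^{t-1})-\mu_tK(v,\bar z^t)+3N\eta.
\]
Here $q_t(v)\le q(v)=1/2$ by \eqref{eq:tangent}. Also, by \eqref{eq:inexact}, $K(v,z^t)-K(v,\bar z^t)\le\sum_i(z_i^t-\bar z_i^t)\le\zeta L$. Hence
\begin{align*}
\sigma_tF(\bar x^t)-\sigma_{t-1}F(\bar x^{t-1})\le{}&t\Big[\frac12-\ip{d(\bar z^t)}v+3N\eta\Big]\\
&+4L\big[K(v,z^{t-1})-K(v,z^t)+\zeta L\big]+\sigma_t\zeta^2L^2.
\end{align*}
We sum over $t$ and divide by $\sigma_T\ge\max\{T,T^2/2\}$. We have $K(v,z^T)\ge0$, and $K(v,z^0)\le\log N$ because $v\le Nz^0$ and both vectors have total mass one. With Lemma \ref{lem:dual} we find
\[
\frac1{\sigma_T}\sum_{t=1}^Tt\,\ip{d(\bar z^t)}v\le\frac{1+U^*}2+3N\eta+\frac{8L\log N}{T^2}+5TL^2\zeta.
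\]
By \eqref{eq:param}, each of the last three terms is at most $\eps/4$. In particular the right-hand side is less than $2$. Finally, \eqref{eq:inexact} gives $d(z^t)\le(1+\zeta)d(\bar z^t)$, so $\ip{\bar d}v$ exceeds the left-hand side by at most $2\zeta\le\eps/4$.
\end{proof}

Repeating the phase gives our main result.

\begin{theorem}[Complexity]\label{thm:main}
Let $A$ be symmetric and let $\eps\in(0,1)$. For every partition and all positive cost coefficients, an $\eps$-approximation for Problem \ref{prob} can be computed in expected time
\[
O\big(m\,\eps^{-1/2}\log^{O(1)}(N/\eps)\big),
\]
where the constants are absolute.
\end{theorem}
\begin{proof}
It suffices to reach the cost $(1+9\eps)U^*$ when $\eps\le1/8$. We start from the policy $\hat\delta$ of Corollary \ref{cor:simple}, for which $\varrho=U(\hat\delta)/U^*\le2$. In each phase we normalize the original instance at $\hat\delta$, run \texttt{HalveGap}, and take its output, in the original scale, as the new $\hat\delta$. By Theorem \ref{thm:correct} the new ratio $\varrho'$ satisfies
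\[
\varrho'\le\frac12+\Big(\frac12+\eps\Big)(1+\eps)\varrho\le\frac12+\Big(\frac12+2\eps\Big)\varrho.
\]
If $\varrho\le2$, then $\varrho'-1\le(\varrho-1)/2+4\eps$, and in particular $\varrho'\le2$. After $\lceil\log_2(1/\eps)\rceil$ phases we have $\varrho\le1+9\eps$. A phase makes $T=\tO(\eps^{-1/2})$ iterations, and each takes expected time $\tO(m)$ by Lemma \ref{lem:step}.
\end{proof}

When there are few levels and a very high accuracy is required, it is better to use Lemma \ref{lem:system} inside a cutting plane method.

\begin{proposition}\label{prop:few}
For symmetric $A$, an $\eps$-approximation can be computed in expected time $\tO(km+k^3)$. In particular, two levels take time $\tO(m)$.
\end{proposition}

The proof is in Section \ref{app:few}.

\section{Curing problems and systems of linear inequalities}\label{sec:hard}

One may ask whether the advantages of Theorem \ref{thm:main} and of Proposition \ref{prop:few} can be had together. The next result shows what this would require.

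\begin{theorem}[Reduction from linear inequalities]\label{thm:hard}
Let $B$ be a real matrix with $m_B$ nonzero entries and no zero row or column, and let $S=\sum_{i,j}|B_{ij}|$. Suppose that $Bx\le b$ has a solution $x^*$ with $\|x^*\|_\infty\le1$, and let $\tau\in(0,1)$. In time $O(m_B)$ one can build an undirected instance of Problem \ref{prob}, with $m=O(m_B)$, such that any $(\tau/24)^2$-approximation yields, in time $O(m_B)$, a vector $x$ with
\begin{equation}\label{eq:lp}
\sum_i\max\{(Bx-b)_i,0\}\le\tau S.
\end{equation}
\end{theorem}
\begin{proof}
Put $\sigma=\tau/24$, $s_i=\sum_j|B_{ij}|$ and $t_j=\sum_i|B_{ij}|$. Replacing $b_i$ by $\min\{b_i,s_i\}$ preserves the solution $x^*$ and can only strengthen \eqref{eq:lp}. Since also $b_i\ge(Bx^*)_i\ge-s_i$, we may assume that $|b_i|\le s_i$.

Each row $i$ gets a community with cost coefficient $s_i$ and rate $\delta_i$. It consists of a hub and of two further nodes, joined to each other by an edge of weight one. Each column $j$ gets two communities, both with cost coefficient $t_j$, and with rates $\delta_j^+$ and $\delta_j^-$. We place one node in each of the two and join these nodes by an edge of weight one. For each $B_{ij}\ne0$ we add a leaf to the community of column $j$ that has the sign of $B_{ij}$. We join it to hub $i$ with weight $\sqrt{|B_{ij}|/(s_i+\sigma b_i)}$. The cost coefficients add up to $3S$.

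The resulting matrix $A_0$ describes a disjoint union of edges and stars. By taking Schur complements, $\diag(\delta)-A_0$ is positive semidefinite, for $\delta>0$, if and only if
\begin{equation}\label{eq:gadget}
\delta_i\ge1,\qquad\delta_j^+\delta_j^-\ge1,\qquad
(s_i+\sigma b_i)\,\delta_i\ge\sum_{j:\,B_{ij}\ne0}\frac{|B_{ij}|}{\delta_j^{\sgn B_{ij}}}\qquad\text{for all }i,j.
\end{equation}
To make the network connected, let $A$ be $A_0$ plus a path through all the nodes with weights $\sigma^2/2$. The added matrix is nonnegative and has norm at most $\sigma^2$. So every feasible policy for $A$ satisfies \eqref{eq:gadget}, and $\delta+\sigma^2\mathbf 1$ is feasible for $A$ whenever $\delta>0$ satisfies \eqref{eq:gadget}.

The choice $\delta_i=1$, $\delta_j^\pm=1/(1\pm\sigma x_j^*)$ satisfies \eqref{eq:gadget}, since the sum in the third condition equals $s_i+\sigma(Bx^*)_i$. Hence
\[
U^*\le S+\frac{2S}{1-\sigma^2}+3S\sigma^2\le3S+6S\sigma^2.
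\]
Now let $\delta$ be a $\sigma^2$-approximation, so that $U(\delta)\le3S+12S\sigma^2$. Define
\[
x_j=\frac{\delta_j^--\delta_j^+}{2\sigma},\qquad\kappa_j=\delta_j^++\delta_j^--2\ge0.
\]
We have $1/\delta_j^\pm\ge2-\delta_j^\pm=1\pm\sigma x_j-\kappa_j/2$. Inserting this in \eqref{eq:gadget} gives
\[
\sigma(Bx-b)_i\le(s_i+\sigma b_i)(\delta_i-1)+\frac12\sum_j|B_{ij}|\kappa_j.
\]
The right-hand sides are nonnegative, and their sum is at most
\[
2\Big(\sum_is_i(\delta_i-1)+\sum_jt_j\kappa_j\Big)=2\big(U(\delta)-3S\big)\le24S\sigma^2.
\]
Division by $\sigma$ proves \eqref{eq:lp}.
\end{proof}

\begin{remark}
A curing algorithm of complexity $m^{1+o(1)}\eps^{-\alpha}$ would attain \eqref{eq:lp} in time $m_B^{1+o(1)}\tau^{-2\alpha}$. First-order methods with diagonal preconditioning attain it in time $O(m_B/\tau)$ \cite{PC}, and we know of no algorithm that is almost linear in $m_B$ with a smaller power of $1/\tau$. Unless there is one, the exponent $1/2$ of Theorem \ref{thm:main} is optimal. Likewise, a complexity $m^{1+o(1)}\log^{O(1)}(1/\eps)$ for all $k$ would solve these general systems to inverse polynomial accuracy in almost linear time. These statements are conditional; we do not prove an unconditional lower bound.
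\end{remark}

\section{Conclusions}

The fast computation of a near-optimal curing policy does not require an equitable partition or a small number of levels. On undirected networks it takes time $\tO(m/\sqrt\eps)$, and a better exponent would carry over to general linear inequalities. On directed networks it takes time $m^{1+o(1)}/\eps$. We leave open whether the exponent $1/2$ can be reached there too, since our capped step uses the symmetry of $A$ to reduce the proximal problem to the monotone system \eqref{eq:system}. We have not optimized the logarithmic factors or run numerical experiments. At moderate accuracy, the algorithm of Corollary \ref{cor:simple} is likely to be the more practical one.

\section{Appendix}\label{app}

\subsection{Proof of Lemma \ref{lem:system}}\label{app:system}

Part iii uses the monotone convergence of Newton's method for convex maps with inverse-positive derivative \cite[Sec.~13.3]{OR}. Scaling an M-matrix by a positive vector, in order to call a Laplacian solver, is also a known device \cite{DS,AJSS}. Liu, Sidford and Tu \cite{LST} recently combined it with an entrywise analysis of Newton steps for a different equation.

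We need the theorem of Spielman and Teng \cite{ST}. Let $B$ be a symmetric, diagonally dominant, positive definite matrix of order $N$ with $O(m)$ nonzero entries, and let $\|x\|_B^2=x^TBx$. Given $h$ and $\gamma\in(0,1/2)$, one can find $x$ with $\|x-B^{-1}h\|_B\le\gamma\|B^{-1}h\|_B$ in expected time $m\log^{O(1)}N\,\log(1/\gamma)$.

\begin{proof}
i and ii. The function
\[
w\longmapsto\ip bw-\Phi(w)+\mu\sum_i(w_i\log w_i-w_i)+\eta R(w)
\]
is continuous and coercive on $w\ge0$. Raising a zero entry to a small $s>0$ changes it by at most $O(s)-2\eta\sqrt s<0$. So it has a positive minimizer, and the square root $u^*$ of this minimizer solves \eqref{eq:system}.

Write $\varphi(u)=(\varphi_i(u_i))_i$. Call $u>0$ a supersolution if $Au\le\varphi(u)$, and call $v>0$ a subsolution if $Av\ge\varphi(v)$. We claim that then $v\le u$. Otherwise, let $i$ maximize $v_i/u_i$, so that $v_i>u_i$ and
\[
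\frac{\varphi_i(v_i)}{v_i}\le\frac{(Av)_i}{v_i}\le\frac{(Au)_i}{u_i}\le\frac{\varphi_i(u_i)}{u_i}.
\]
This is impossible, since $\varphi_i(s)/s=b_i+2\mu\log s+\eta(s^2-1/s)$ is strictly increasing. The claim gives uniqueness. It also gives ii, because a solution becomes a supersolution when $b$ is increased. Finally, $\varphi_i(s)/s\ge N$ at $s=2M$, and $\varphi_i(s)/s\le0$ at $s=1/(2M^2)$. The corresponding constant vectors are thus a supersolution and a subsolution, which proves the bounds in i.

iii. Let $\xi=\zeta/15$, and start from the supersolution $2M\mathbf 1$. Given a supersolution $u$, put
\[
J=\diag(\varphi_i'(u_i))-A,\qquad\rho_i=u_i\varphi_i'(u_i)-\varphi_i(u_i)=2\mu u_i+2\eta u_i^3+\eta.
\]
The matrix $J$ is symmetric with nonpositive off-diagonal entries, and $Ju\ge\rho\ge\eta u$. Hence its eigenvalues are at least $\eta$, its inverse is entrywise nonnegative, and $\diag(u)J\diag(u)$ is diagonally dominant. As the next iterate we take any $u'$ such that
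\begin{equation}\label{eq:newton}
\rho\le Ju'\le(1+\xi)\rho.
\end{equation}
Then $u'\ge J^{-1}\rho>0$. Each $\varphi_i$ is convex, so $\varphi(u')-Au'\ge Ju'-\rho\ge0$, and $u'$ is again a supersolution.

Let $\vartheta_i=u_i/u_i^*\ge1$ and $\Theta=\max_i\vartheta_i$. Using $Au^*=\varphi(u^*)$ we compute
\begin{align*}
(Ju^*)_i&=2\mu u_i^*(1+\log\vartheta_i)+\eta(u_i^*)^3(3\vartheta_i^2-1)+\eta,\\
\rho_i&=2\mu u_i^*\,\vartheta_i+\eta(u_i^*)^3\,2\vartheta_i^3+\eta.
\end{align*}
For $\vartheta\ge1$ we have $1+\log\vartheta\ge2-1/\vartheta$, and
\[
(1+2\vartheta)(2-1/\vartheta)-3\vartheta=\vartheta-1/\vartheta\ge0,\qquad
(1+2\vartheta)(3\vartheta^2-1)-6\vartheta^3=(3\vartheta+1)(\vartheta-1)\ge0.
\]
A comparison term by term gives $\rho\le\frac{1+2\Theta}3Ju^*$. By \eqref{eq:newton} and $J^{-1}\ge0$, it follows that $u'\le(1+\xi)\frac{1+2\Theta}3u^*$. So the new ratio satisfies
\[
\Theta'-1\le\tfrac34(\Theta-1)+\xi.
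\]
Initially $\Theta\le4M^3$, and this bound is preserved. After $O(\log(M/\zeta))$ steps we have $\Theta\le1+5\xi$, hence $\Theta^2\le1+\zeta$, and we return $\tilde w_i=u_i^2$.

It remains to achieve \eqref{eq:newton}. Put $h=(1+\xi/2)\rho$. Since $\rho_i\ge\eta$, it is enough that $\|Ju'-h\|_2\le\xi\eta/2$. We apply the solver to $\diag(u)J\diag(u)$, with right-hand side $\diag(u)h$, and multiply the result by $\diag(u)$. This gives $u'$ with $\|u'-J^{-1}h\|_J\le\gamma\|J^{-1}h\|_J$, and so
\[
\|Ju'-h\|_2\le\gamma\sqrt{\|J\|_2/\eta}\;\|h\|_2.
\]
The entries of all iterates lie in $[1/(2M^2),8M^4]$. Therefore $\|J\|_2$ and $\|h\|_2$ are $M^{O(1)}$, and $\gamma=\zeta M^{-O(1)}$ suffices. Condition \eqref{eq:newton} can be checked in time $O(m)$, so randomness affects only the running time.
\end{proof}

\subsection{Proof of Proposition \ref{prop:few}}\label{app:few}

We use the cutting plane method of Lee, Sidford and Wong \cite{LSW}. Given a separation oracle for a convex set contained in $[-D,D]^k$, it either finds a point of the set or certifies that the set contains no ball of radius $\gamma$. In expectation it makes $O(k\log(kD/\gamma))$ queries and $k^3\log^{O(1)}(kD/\gamma)$ further operations.

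\begin{proof}
Normalize at the policy of Corollary \ref{cor:simple}, with the parameter of Section \ref{sec:prop} equal to one. Then $\sum_gc_g=1$, $c_g\ge1/(2k)$ and $1/4\le U^*\le1$. For $\beta\in[0,1]$, let $\Gamma_\beta\subseteq[0,2k]^k$ be the convex set of feasible policies of cost at most $\beta$. If $\beta\ge U^*+\eps$, it contains the cube $\delta^*+[0,\eps]^k$.

A query $\delta$ with a negative entry, or with $U(\delta)>\beta$, is separated from $\Gamma_\beta$ by the violated inequality. For any other query we apply Lemma \ref{lem:system} with $b=\delta$, $\mu=0$, $M=8N/\eps$, $\eta=1/M$ and $\zeta=M^{-6}$. Let $u$ be the exact solution and $\tilde w$ the computed vector.

If $\max_i\tilde w_i\le8N$, then $(Au)_i/u_i\le\delta_i+\eta u_i^2\le\delta_i+\eps$. We stop with the feasible policy $\delta+\eps\mathbf 1$, whose cost is at most $\beta+\eps$.

Otherwise $\max_iu_i^2\ge4N$, and
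\[
u^T(A-\diag(\delta))u=\eta\sum_i(u_i^4-u_i)\ge\eta(8N^2-N)\ge\eta.
\]
Since $\sum_i\delta_iu_i^2\le8kNM^2\le M^4$, we get $\Phi(\tilde w)-\ip\delta{\tilde w}\ge\eta-\zeta M^4>0$. Every feasible $\delta'$ satisfies $\ip{\delta'}{\tilde w}\ge\Phi(\tilde w)$, so this inequality separates $\delta$ from $\Gamma_\beta$.

Thus a run with $\gamma=\eps/2$ takes expected time $\tO(km+k^3)$. It either produces a feasible policy of cost at most $\beta+\eps$, or shows that $\beta<U^*+\eps$. We bisect on $\beta\in[0,1]$, starting with the policy $\mathbf 1$ at $\beta=1$, until the interval has length at most $\eps$. This gives a feasible policy of cost at most $U^*+3\eps\le(1+12\eps)U^*$, and it remains to rescale $\eps$.
\end{proof}

\end{document}
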